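# Fill Versus Condition in Incomplete Cholesky Factorization: The Worst-Case Exponent on Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a triangular factor with $F$ entries per unknown can improve on the Jacobi splitting. For every positive definite matrix on a quasi-uniform three-dimensional mesh, a shifted incomplete Cholesky factorization, with ordering, nonzero set and shift chosen in advance, is positive. It either divides the condition number by a factor of order $F^2/\log^2F$ or makes it bounded. The exponent 2 is shown to be best possible. For each $\varepsilon>0$ there is a cube of two isotropic elastic materials of high contrast, modeled by $N^3$ brick elements, on which no factor with $F\le c_\varepsilon N$ gains more than $C_\varepsilon F^{2+\varepsilon}$, whatever its ordering, nonzero set and entries. Complete factorization has $F=O(N)$. The same bound holds for a scalar anisotropic diffusion problem. The results concern condition numbers rather than iteration counts.

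**1. Introduction.** For a three-dimensional finite element model, the choice of a linear solver is largely a choice of how much to store. With $n$ unknowns on a cubical mesh, the Jacobi splitting stores $n$ numbers. Complete factorization by nested dissection [7] stores on the order of $n^{4/3}$. Incomplete factorizations occupy the range between these, and one would like to know what a given amount of storage in that range can buy.

Meijerink and van der Vorst [19] proved that incomplete factorization succeeds for M-matrices, but stiffness matrices are seldom of that kind. Faced with an elastic body modeled by 20-node bricks, Manteuffel [18] proposed to factor $A+\alpha D$, where $D$ is the diagonal of $A$. He proved that a large enough shift $\alpha$ gives a positive factorization that is no worse than the Jacobi splitting. He left two questions to experiment: how to estimate a good shift a priori, and how far to extend the nonzero set. Current codes still find the shift by trial [21].

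For diagonally dominant matrices the storage question has since been answered. Kyng, Lee, Peng, Sachdeva and Spielman [13] showed that $O(n)$ entries suffice for a bounded condition number; see also [15]. This carries over to isotropic diffusion on well-shaped meshes, with arbitrary jumps of the coefficient between elements [3]. Schäfer, Sullivan and Owhadi [20] obtained factors of nearly linear size for uniformly elliptic operators, with constants that depend on the ellipticity. Preconditioners for certain stiffly connected trusses are given in [5] and [14].

Less is known in the other direction. The classical lower bounds on fill [11], [17] apply to complete elimination. Greenbaum and Rodrigue [8] studied the best preconditioner with a prescribed pattern. Kyng and Zhang [16] showed that general truss systems are as hard as general linear systems, which is a reduction and does not bound the size of a factor. We know of no published lower bound for finite element matrices in which the ordering, the nonzero set and the entries of an approximate factor are all free.

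Let $K(A,M)$ be the condition number of $A$ preconditioned by $M$. Let $K_F(A)$ be its infimum over all $M=LL^T$, where $L$ is triangular in some ordering and has at most $Fn$ nonzeros. For every positive definite finite element matrix of fixed degree on a quasi-uniform three-dimensional mesh, we will show that

$$K_F(A)\le 3+C\,\frac{\log^2(2F)}{F^2}\,K(A,D).\tag{1.1}$$

Once $F$ exceeds a constant, this bound is attained by Manteuffel's recursion with a shift of order $F^{-2}\log^2F$ and a suitable ordering and nonzero set.

The main result is the converse. Fix $\varepsilon>0$, and consider a cube of $N^3$ bricks clamped on one face. Each brick is made of one of two isotropic materials whose Young's moduli have ratio at least $N^2$. The materials can be arranged so that

$$K_F(A)\ge \frac{c}{F^{2+\varepsilon}}\,K(A,D)\qquad\text{for all }1\le F\le cN,\tag{1.2}$$

where $c>0$ depends only on $\varepsilon$ and the element. On this matrix the shifted factorization is nearly the best of all triangular factors at every storage level, up to a fixed fraction of the complete factor. The usual estimate of the work of conjugate gradients is $Fn\sqrt{K(A,M)}$. By (1.2), no choice of fill in this range reduces it by more than a factor of order $F^{\varepsilon/2}$. Parts of the stiff material in the example meet only along edges, and the proof depends on this.

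Section 2 fixes notation, and Section 3 proves (1.1). Section 4 constructs a sparse system of equations with many partial assignments that appear consistent to every sparse test but do not extend to solutions. Section 5 shows that a matrix containing this system has no good sparse factor. Section 6 builds the system into mesh matrices, into the elastic cube, and into a diffusion problem. Arithmetic is exact throughout.

**2. Splittings and Meshes.** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $X\preceq Y$ when $Y-X$ is positive semidefinite. For symmetric positive definite $A$ and $M$, the number $K(A,M)$ is the ratio of the extreme eigenvalues of $M^{-1}A$. A *factor* is a nonsingular matrix that is lower triangular in some ordering of the unknowns. Thus

$$K_F(A)=\inf\{K(A,LL^T): L\text{ is a factor with at most }Fn\text{ nonzeros}\}.$$

Given an ordering and a symmetric nonzero set $G$ containing the diagonal, the incomplete Cholesky factor of $B$ is defined by

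$$l_{jj}^2=b_{jj}-\sum_{k<j}l_{jk}^2,\qquad l_{ij}l_{jj}=b_{ij}-\sum_{k<j}l_{ik}l_{jk}\quad(i>j,\ (i,j)\in G),\tag{2.1}$$

with all other entries zero. The factorization is *positive* if every pivot $l_{jj}^2$ is positive. Suppose a positive definite $M$ agrees with $B$ on $G$, and its complete Cholesky factor vanishes off $G$. That factor satisfies (2.1), so the incomplete factorization of $B$ is positive and yields $M$.

The *shifted* factorization is (2.1) with $B=A+\alpha D$. This differs from the matrix in [18] only by a scalar multiple. The procedure commutes with diagonal scaling.

*Definition.* A $d$-dimensional *mesh of density $b$* assigns to each unknown $i$ a site $z_i\in\mathbb Z^d$, with at most $b$ unknowns at any site. A *mesh matrix* is a symmetric matrix with $a_{ij}=0$ whenever $\|z_i-z_j\|_\infty>1$.

A finite element matrix of fixed degree on a quasi-uniform mesh, of any domain, is a mesh matrix of bounded density. One divides the nodal coordinates by the largest element diameter and rounds down.

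**3. An A Priori Shift.** The factorization will be complete inside boxes of side $k=2^J$ and incomplete on the walls between them. The *level* of a site is the largest $j\le J$ such that $2^j$ divides one of its coordinates. Unknowns of level $J$ are *wall* unknowns, and the others are *inner*. The *box* of a site $z$ is $\lfloor z/k\rfloor\in\mathbb Z^d$. Its *color* is the residue of the box modulo 2, so there are $2^d$ colors.

Order the inner unknowns by increasing level, and then the wall unknowns color by color. In an inner column, let $G$ contain every position that complete factorization of a mesh matrix can fill. For two wall unknowns, let $(i,j)\in G$ when their boxes differ by at most one in each coordinate.

LEMMA 3.1. *Let $d\ge3$. After a suitable translation of the sites, $G$ has at most $C_d\,b\,k^{d-2}n$ positions.*

*Proof.* An inner unknown of level $j$ lies in an open cube of side $2^{j+1}$ whose boundary sites have higher level. A path through earlier unknowns cannot cross that boundary. Its column therefore contains only unknowns of level at least $j$ in the closed cube. These lie on $3d$ planes, so they number at most $C_db2^{j(d-1)}$. The same bound, with $j=J$, holds for a wall column.

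Average over the translations $(s,\dots,s)$, $0\le s<k$. A given unknown has level at least $j$ for at most a fraction $d2^{-j}$ of them. The average size of $G$ is thus at most $C_dbn\sum_{j\le J}2^{j(d-2)}$. □

The shift makes the discarded entries small, by the polynomial approximation argument of Demko, Moss and Smith [6]. The coloring limits the number of times an error can be amplified. This use of colors is due to Schäfer, Sullivan and Owhadi [20].

THEOREM 3.2. *Let $A$ be a positive definite mesh matrix of dimension $d\ge3$ and density $b$. Let $k\ge2$ be a power of two with $k\ge2^{d+3}\log k$, and let*

$$\alpha\ge\alpha_k=2\cdot3^db\left(\frac{2^{d+2}\log k}{k}\right)^2.$$

*Then the shifted factorization with the above ordering and nonzero set is positive, and its product $M$ satisfies*

$$\tfrac12(A+\alpha D)\preceq M\preceq\tfrac32(A+\alpha D).\tag{3.1}$$

*Consequently $K(A,M)\le3\,(1+\alpha K(A,D))$.*

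*Proof.* Scale so that $D=I$. Then $\|A\|\le3^db$, and $B_0=A+\alpha I$ has its spectrum in $[\alpha,\chi\alpha]$, where

$$\chi=1+3^db/\alpha\le\bigl(k/(2^{d+2}\log k)\bigr)^2.$$

For a matrix $X$ indexed by wall unknowns, let $\operatorname{off}(X)$ be its part outside $G$. The part inside $G$ is a sum of $3^d$ block diagonals, each of norm at most $\|X\|$. Hence $\|\operatorname{off}(X)\|\le\omega\|X\|$, where $\omega=1+3^d$.

Let $S_r(B)$ be the Schur complement that remains after eliminating all unknowns before color $r$. For $B_0$ write it as $B_{22}-B_{21}B_{11}^{-1}B_{12}$. Chebyshev approximation gives a polynomial $p$ of degree $k-2$ with

$$|1-xp(x)|\le 2e^{-2(k-1)/\sqrt\chi}\le\rho:=2k^{-2^{d+2}}\qquad(\alpha\le x\le\chi\alpha).$$

The matrix $B_{22}-B_{21}p(B_{11})B_{12}$ couples only sites within distance $k$, so it vanishes off $G$. It differs from $S_r(B_0)$ in norm by at most $\rho\|B_{21}B_{11}^{-1}B_{12}\|\le\rho\chi\alpha$. Therefore

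$$\|\operatorname{off}(S_r(B_0))\|\le\omega\rho\chi\alpha.\tag{3.2}$$

For $r=1,\dots,2^d$, form $B_r$ by subtracting $\operatorname{off}(S_r(B_{r-1}))$ from the trailing block of $B_{r-1}$. Put $\theta_r=\|B_r-B_0\|/\alpha$. If $\theta_{r-1}<1$, then

$$(1-\theta_{r-1})B_0\preceq B_{r-1}\preceq(1+\theta_{r-1})B_0.$$

Schur complements inherit these inequalities, so $\|S_r(B_{r-1})-S_r(B_0)\|\le\theta_{r-1}\chi\alpha$. With (3.2) this gives

$$\theta_r+\rho\le(1+\omega\chi)(\theta_{r-1}+\rho).$$

Since $1+\omega\chi\le k^2$, induction yields $\theta_r\le k^{2r}\rho\le\frac12$. Thus $M=B_{2^d}$ satisfies (3.1), and it agrees with $B_0$ on $G$.

The inner columns of the Cholesky factor of $M$ are those for $B_0$, so they lie in $G$. The columns of color $r$ are the leading columns of the factor of $S_r(B_r)$, a matrix that vanishes off $G$. Distinct boxes of one color are not coupled in this matrix, so these columns also lie in $G$. By the remark after (2.1), $M$ is the product of the incomplete factorization.

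Finally, $A\preceq B_0\preceq(1+\alpha/\lambda_{\min}(A))A$ and $\lambda_{\max}(A)\ge1$, which gives the last assertion. □

COROLLARY 3.3. *For every such $A$ and every $F\ge1$,*

$$K_F(A)\le3+C\,\frac{\log^2(2F)}{F^{2/(d-2)}}\,K(A,D),\qquad C=C(d,b).$$

*Proof.* Take the largest $k$ that Lemma 3.1 allows and $\alpha=\alpha_k$. If $F$ is too small for Theorem 3.2, use $M=D$. □

**4. A Network of Equations.** The system below is a real analogue of an expander code [22]. The layer-by-layer estimate is related to that of Guruswami, Lee and Wigderson [9]. Closures of vertex sets are borrowed from proof complexity [1], and Lemma 4.3 is an $\varepsilon$-net argument in the manner of [10].

Fix a power of two $t\ge8$, and put

$$q=16t^2,\qquad\beta=\frac1{200q^2},\qquad\gamma=\frac{\log11}{\log(t/4)}.$$

Note that $\gamma\to0$ as $t\to\infty$. The integer $p$ is assumed large in terms of $t$. The letters $c$ and $C$ denote positive constants that do not depend on $p$. A set of at most $\beta p$ vertices is called *small*.

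LEMMA 4.1. *There is a union of $2q$ perfect matchings between two sets of $p$ vertices in which every nonempty small set $Z$ spans fewer than $2|Z|$ edges.*

*Proof.* Choose the matchings independently at random. A given set of $z$ vertices spans at least $2z$ edges with probability at most $\binom{2qz}{2z}(z/p)^{2z}\le(eqz/p)^{2z}$. There are at most $(2ep/z)^z$ such sets. The probability of failure is therefore at most $\sum_{z\ge1}(2e^3q^2\beta)^z<1$. □

Direct $q$ of the matchings each way. There are $m=2qp$ edges, and each vertex $v$ has $q$ incoming and $q$ outgoing edges. Let $U$ be an orthogonal Hadamard matrix of order $q$; its entries are $\pm1/(4t)$. For $x\in\mathbb R^m$, the *equations at $v$* are

$$x_{\mathrm{out}(v)}=\tfrac12Ux_{\mathrm{in}(v)}.\tag{4.1}$$

Each edge has one equation, which belongs to its tail. The matrix $H_0$ of all the equations is the identity minus half an orthogonal matrix, so its singular values lie in $[\frac12,\frac32]$.

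For a vertex set $Y$, let $E(Y)$ be the set of edges incident with $Y$. Let $X(Y)\subseteq\mathbb R^m$ be the space of vectors satisfying the equations at all vertices of $Y$.

Call $Y$ *closed* if each vertex outside $Y$ is joined to $Y$ by at most $t$ edges. Intersections of closed sets are closed. Hence $Y$ lies in a least closed set $\overline Y$, obtained by adding offending vertices one at a time, and $W\subseteq Y$ implies $\overline W\subseteq\overline Y$. Moreover,

$$|\overline Y|\le2|Y|\quad\text{if }|Y|\le\beta p/2.\tag{4.2}$$

Otherwise, after $|Y|$ additions we would have a small set of $2|Y|$ vertices spanning more than $t|Y|$ edges.

LEMMA 4.2. *Let $Y$ be closed, $Z$ small, and $x\in X(Y)$. There is an $x'\in X(Y\cup Z)$ that agrees with $x$ on $E(Y)$ and satisfies $|x'|\le\Gamma|x|$, where $\Gamma^2=11m^\gamma$.*

*Proof.* First consider one vertex. Any $2t$ vectors chosen among the rows of $I$ and $U$ have a Gram matrix $\succeq\frac12I$. So if values $w$ are prescribed on at most $2t$ edges at $v$, there is a solution of (4.1) taking these values with $|x_{\mathrm{in}(v)}|^2\le8|w|^2$. Its squared norm on all edges at $v$ is at most $10|w|^2$.

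Put $Z_0=Z\setminus Y$. Let $Z_{j+1}$ consist of the vertices of $Z_j$ that are joined to $Z_j$ by more than $t$ edges. Lemma 4.1 gives $|Z_{j+1}|\le4|Z_j|/t$, so at most $1+\log m/\log(t/4)$ of these sets are nonempty.

Set $x$ to zero outside $E(Y)$, and treat the layers $Z_j\setminus Z_{j+1}$ in order of decreasing $j$. A vertex of the layer has at most $2t$ edges to $Y\cup Z_j$. Keep the values on these, and choose its other edge values by the first paragraph. This disturbs no equation already satisfied. Edges within the layer carry zero, and every other kept edge meets the layer only once. Thus each layer multiplies $|x|^2$ by at most 11. □

We will delete a few equations in order to create a null space. They are chosen so as to sample every response to a sparse load.

LEMMA 4.3. *There are a constant $\delta>0$, depending only on $t$, and a set $\Sigma$ of at most $\beta p/(80q^2)$ edges with the following property. Suppose $\lambda$ is supported on $E(W)$, where $|W|\le\delta p$, and let $z=H_0^{-T}\lambda$. Then deleting fewer than $\beta p$ suitable entries of $z$ leaves a vector of norm at most $C|z_\Sigma|$.*

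*Proof.* Let $w=\lfloor\delta p\rfloor$; we may take $|W|=w$. For fixed $W$, the vector $z$ depends linearly on $h=2qw$ parameters. The *level set* $\{e:|z_e|\ge1\}$ is determined by the face containing the parameters in an arrangement of $2m$ hyperplanes in $\mathbb R^h$. Such an arrangement has at most

$$\sum_{i\le h}2^i\binom{2m}{i}\le(4ep/w)^{2qw}$$

faces. Allowing for the choice of $W$, there are at most $(4ep/w)^{3qw}$ level sets.

Put each edge in $\Sigma$ independently with probability $\sigma=\beta/(320q^3)$. The bound on $|\Sigma|$ holds with probability at least $\frac12$. By Chernoff's inequality, a given set of at least $\beta p$ edges contains fewer than $\sigma\beta p/2$ members of $\Sigma$ with probability at most $e^{-\sigma\beta p/8}$. Choose $\delta<1$ so that $3q\delta\log(4e/\delta)\le\sigma\beta/16$. For large $p$ there is then a $\Sigma$ of the required size that meets every level set of at least $\beta p$ edges in at least $\sigma\beta p/2$ edges.

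Given $z$, let $\zeta$ be the $\lceil\beta p\rceil$th largest of the numbers $|z_e|$, and delete the entries of modulus greater than $\zeta$. What remains has squared norm at most $m\zeta^2$. If $\zeta>0$, the level set of $z/\zeta$ shows that $|z_\Sigma|^2\ge\zeta^2\sigma\beta p/2$. □

Let $H$ be $H_0$ with the rows in $\Sigma$ deleted. Let $\mathcal N$ be its null space and $P$ the orthogonal projector onto $\mathcal N$. Then $\dim\mathcal N=|\Sigma|$, and the pseudoinverse satisfies $\|H^+\|\le2$. We call $H$ the *network of size $p$*.

Part (i) of the next theorem says that a sparse functional which is small on $\mathcal N$ must also be small on a space of local solutions. Part (ii) says that these local solutions have many more visible degrees of freedom than $\mathcal N$ has.

THEOREM 4.4. *Let $S$ be any set of $\lfloor\beta p/2\rfloor$ vertices.*

(i) *If $\lambda$ is supported on $E(W)$, where $W\subseteq S$ and $|W|\le\delta p$, then*

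$$|\lambda^Tx|\le C\Gamma\,|P\lambda|\,|x|\qquad\text{for all }x\in X(\overline S).$$

(ii) *There is a subset $S_0\subseteq S$ of size $r\ge\beta p/(20q^2)\ge4\dim\mathcal N$ with the following property. For any vectors $f_v\in\mathbb R^q$ with $|f_v|\ge1/C_0$, the map*

$$\Phi x=(f_v^Tx_{\mathrm{in}(v)})_{v\in S_0}$$

*has a right inverse $R:\mathbb R^r\to X(\overline S)$ with $\|R\|\le2C_0\Gamma$.*

*Proof.* (i) Write $\lambda=H_0^Ty+P\lambda$, where $y$ vanishes on $\Sigma$. Then $z=H_0^{-T}\lambda$ satisfies $|z_\Sigma|\le2|P\lambda|$. Let $Z$ be the set of tails of the edges deleted in Lemma 4.3; it is small. Since $x\in X(\overline W)$, Lemma 4.2 gives an $x'\in X(\overline W\cup Z)$ that agrees with $x$ on the support of $\lambda$. The vector $H_0x'$ vanishes on the deleted edges. Hence

$$|\lambda^Tx|=|z^TH_0x'|\le C|z_\Sigma|\,|x'|\le C\Gamma|P\lambda|\,|x|.$$

(ii) Choose $S_0\subseteq S$ greedily, with mutual distances at least three. Then $r\ge|S|/(4q^2+1)\ge\beta p/(20q^2)$. Any other vertex is adjacent to at most one member of $S_0$, and by Lemma 4.1 it is joined to that member by at most three edges. So $S_0$ is closed.

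Given $a\in\mathbb R^r$, put $x_{\mathrm{in}(v)}=a_vf_v/|f_v|^2$ for $v\in S_0$. Define the outgoing values by (4.1), and set all other entries to zero. Then $x\in X(S_0)$, $\Phi x=a$ and $|x|\le2C_0|a|$. By (4.2) the set $\overline S$ is small, so Lemma 4.2 extends $x$ to $X(\overline S)$. Take $Ra$ to be the preimage of $a$ of least norm in $X(\overline S)$. □

**5. A Lower Bound on Fill.** In a mesh matrix each edge of the network will be represented by many unknowns, and the factorization may use any of them in any order. The following definition isolates what we need.

*Definition.* Let $A$ be positive definite of order $n$, and let $\mathcal I$ be a set of unknowns. Suppose each $i\in\mathcal I$ is given a vertex $v(i)$ and a vector $f_i\in\mathbb R^q$ with $1/C_0\le|f_i|\le C_0$, and suppose every vertex occurs. Define $T:\mathbb R^m\to\mathbb R^n$ by

$$(Tx)_i=f_i^Tx_{\mathrm{in}(v(i))}\quad(i\in\mathcal I),\qquad(Tx)_i=0\quad(i\notin\mathcal I).$$

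We say that $A$ *carries the network on $\mathcal I$ with parameters $\nu,\eta$* if there is a linear map $\xi:\mathbb R^n\to\mathbb R^m$ such that, for all $u\in\mathbb R^n$,

$$|u_i-(T\xi u)_i|^2\le\nu\,u^TAu\quad(i\in\mathcal I),\qquad|(H\xi u)_e|^2\le\nu\,u^TAu\quad(e\notin\Sigma),\tag{5.1}$$

and if

$$(Tx)^TA(Tx)\le\eta|x|^2\qquad(x\in\mathcal N).\tag{5.2}$$

Thus violating an equation costs energy, while solutions of the network are cheap.

THEOREM 5.1. *Suppose $A$ carries the network on $\mathcal I$ with parameters $\nu,\eta$. For every factor $L$, either the rows $\mathcal I$ of $L$ contain at least $cm^2$ nonzeros, or*

$$K(A,LL^T)\ge\frac{c}{m^{2\gamma}\,\nu\eta}.$$

*Here $c$ depends only on $t$ and $C_0$.*

*Proof.* Number the unknowns so that $L$ is lower triangular. Scale $L$ so that $A\preceq LL^T\preceq\kappa A$, where $\kappa=K(A,LL^T)$.

Choose a trailing set $\mathcal J=\{j_0,\dots,n\}$ for which $S=v(\mathcal I\cap\mathcal J)$ has exactly $\lfloor\beta p/2\rfloor$ vertices. Take $S_0$ from Theorem 4.4. For each $v\in S_0$ pick $i_v\in\mathcal I\cap\mathcal J$ with $v(i_v)=v$. Put $\Phi x=((Tx)_{i_v})_{v\in S_0}$, and let $R$ be the right inverse of Theorem 4.4(ii). The rows of $\Phi$ have disjoint supports, so $\|\Phi\|\le C_0$.

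For $j\in\mathcal J$, the column $l_j$ of $L$ is supported in $\mathcal J$. Put $\lambda_j=T^Tl_j$. Call $j\in\mathcal J$ *heavy* if $l_j$ has more than $\delta p$ nonzeros in $\mathcal I$, and *light* otherwise. If there are at least $r/4$ heavy columns, the first alternative holds. Assume there are fewer.

We introduce two quadratic forms on $\mathbb R^r$. The first is

$$Q_1(a)=\sum_{j\text{ light}}(\lambda_j^TRa)^2.$$

Theorem 4.4(i) applies to each light $\lambda_j$. Together with (5.2), it gives

$$\operatorname{tr}Q_1\le C\Gamma^4\sum_{j\in\mathcal J}|P\lambda_j|^2\le C\Gamma^4\operatorname{tr}(PT^TLL^TTP)\le C\Gamma^4\kappa\eta m.\tag{5.3}$$

For the second, define

$$\Psi u=(u_{i_v})_{v\in S_0}-\Phi P\xi u=\bigl((u-T\xi u)_{i_v}\bigr)_{v\in S_0}+\Phi H^+H\xi u,$$

and put $Q_2(a)=|A^{-1/2}\Psi^Ta|^2$. By (5.1), the Frobenius norm of $\Psi A^{-1/2}$ is at most $\sqrt{r\nu}+2C_0\sqrt{m\nu}$. Hence

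$$\operatorname{tr}Q_2\le C\nu m.\tag{5.4}$$

Consider the vectors $a$ that are orthogonal to $\Phi\mathcal N$ and satisfy $\lambda_j^TRa=0$ for every heavy $j$. They form a subspace of dimension at least $r/2\ge cm$. By averaging over an orthonormal basis of this subspace and using (5.3) and (5.4), we find a unit vector $a$ in it with

$$Q_1(a)\le C\Gamma^4\kappa\eta,\qquad Q_2(a)\le C\nu.$$

Let $u$ agree with $TRa$ on $\mathcal J$. Determine its other entries by back substitution from the equations $l_j^Tu=0$, $j\notin\mathcal J$. Then

$$u^TAu\le|L^Tu|^2=\sum_{j\in\mathcal J}(\lambda_j^TRa)^2=Q_1(a).$$

On the other hand, $(u_{i_v})_v=\Phi Ra=a$, and $a$ is orthogonal to $\Phi P\xi u$. Thus $a^T\Psi u=1$. By the Cauchy–Schwarz inequality,

$$1\le Q_2(a)\,u^TAu\le C\Gamma^4\kappa\nu\eta.$$

Since $\Gamma^4=121m^{2\gamma}$, the second alternative holds. □

**6. Finite Element Matrices.** Fix $d\ge3$ and $\varepsilon>0$, and choose $t$ so that $2\gamma(d-1)\le\varepsilon/2$. Constants may now depend on $d$, $\varepsilon$ and the element, but not on the size of the mesh or on the parameter $\tau$ below.

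(a) *The Network on a Lattice.* We lay out the network of size $p=\ell^{d-1}$ in the *block* $\{0,\dots,\ell-1\}^d$. That this much room suffices goes back, for $d=3$, to Kolmogorov and Barzdin [12].

Place one vertex from each side of the graph at each site $(w,0)$, where $w\in\{0,\dots,\ell-1\}^{d-1}$. Each matching is then a permutation of the points $w$. By König's edge-coloring theorem, a permutation of a product of two finite sets is a composition of three permutations, which change only the first, only the second, and only the first coordinate, respectively (see [2]). By induction, each matching is a composition of $2d-3$ permutations that each change a single coordinate.

If such a permutation changes coordinate $i$ and sends $w$ to $w'$, follow the route

$$(w,0)\to(w,w_i)\to(w',w_i)\to(w',0).$$

A site lies on at most one rising, one horizontal and one falling segment of this permutation. Thus every edge becomes a lattice walk of length $O(\ell)$ from its tail to its head, and each site is visited $O(1)$ times.

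We now write the network using only *relations* of the form

$$y-2y'+y''=0,\tag{6.1}$$

in which a symbol may be repeated or may be the constant zero. One relation can copy, negate or double a variable, or average two variables.

Give each edge one variable for each site along its walk, and let each variable copy the next. Let $\xi_e$ be the last variable of edge $e$. For $e\notin\Sigma$, impose its equation in (4.1) at the site of its tail as follows. Negate the appropriate incoming $\xi$'s, average the $q$ results in a binary tree, and double $\log_2(2t)$ times. The outcome is the first variable of $e$.

Attach the variables and relations of a walk to the head of its edge. Attach the remaining variables and relations to the vertex whose equation they express. Call a linear form an *error* if it is a combination, with bounded coefficients, of $O(\ell)$ residuals of (6.1). The construction has the following properties.

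- **(L1)** A variable attached to $v$, or occurring in a relation attached to $v$, equals $f^T\xi_{\mathrm{in}(v)}$ plus an error. Here $f$ belongs to a fixed finite set.
- **(L2)** Each entry of $H\xi$ is an error.
- **(L3)** Each $x\in\mathcal N$ is the value of $\xi$ at an exact solution of all the relations.
- **(L4)** Each vertex has $O(\ell)$ variables and relations attached to it, including a variable with $f\ne0$. Each site holds $O(1)$ variables and relations. Each relation involves one site or two adjacent sites.

To obtain one matrix that is difficult for every $F$, we use blocks of all sizes in the grid $\{0,\dots,N'-1\}^d$. Let $\ell_j=2^j$ for $j_0\le j\le j_1$, where $j_0$ is a large constant and $j_1$ is the last index with $\ell_j\le N'/8$. Give scale $j$ a slab of thickness $\ell_j\lceil N'/(4j^2\ell_j)\rceil$, and fill it with as many blocks of side $\ell_j$ as fit. The thicknesses sum to less than $N'$. Scale $j$ receives at least one block, and at least $c(N')^d/(j^2\ell_j^d)$ blocks. We call the union the *lattice system* of side $N'$.

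LEMMA 6.1. *Let $A$ have order $n\le C(N')^d$, and let $\tau>0$. Suppose $A$ carries the networks of all the blocks on disjoint sets, with $C_0\le C$, and with $\nu\le C\ell$ and $\eta\le C\tau\ell$ for a block of side $\ell$. Then*

$$K_F(A)\ge\frac{c}{\tau F^{2/(d-2)+\varepsilon}}\qquad\text{for }1\le F\le c(N')^{d-2}.$$

*Proof.* Let $L$ have at most $Fn$ nonzeros. Suppose that

$$K(A,LL^T)<c\big/\bigl(\tau\ell_j^{2+\varepsilon/2}\bigr).\tag{6.2}$$

Then Theorem 5.1 finds $c\ell_j^{2d-2}$ nonzeros in the rows of each block of scale $j$. It follows that $F\ge c_1\ell_j^{d-2}/j^2$. If $j=j_1$, it also follows that $F\ge c_2(N')^{d-2}$.

Assume $F<c_2(N')^{d-2}$. Take the least $j$ with $c_1\ell_j^{d-2}/j^2>F$, or $j=j_1$ if there is none. Then (6.2) fails. Either $j=j_0$ or $c_1\ell_{j-1}^{d-2}/(j-1)^2\le F$. In both cases $\ell_j^{d-2}\le CF\log^2(2F)$, and the bound follows. □

This already shows that the exponent in Corollary 3.3 cannot be improved uniformly in the density.

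THEOREM 6.2. *For $d\ge3$ and $\varepsilon>0$ there are $b$ and $c>0$ with the following property. For every $N\ge1/c$ and $0<\tau\le1$, there is a positive definite mesh matrix of density $b$ on $\{0,\dots,N-1\}^d$ with*

$$K(A,D)\le\frac1{c\tau},\qquad K_F(A)\ge\frac{c}{\tau F^{2/(d-2)+\varepsilon}}\quad(1\le F\le cN^{d-2}).$$

*Proof.* Take the variables of the lattice system of side $N$ as unknowns. Let $u^TAu$ be the sum of the squared residuals plus $\tau|u|^2$. The first bound is immediate. For each block, let $\mathcal I$ consist of its variables with $f\ne0$. The square of an error is at most $C\ell\,u^TAu$, so (L1) and (L2) give (5.1). Properties (L3) and (L4) give (5.2) with $\eta=C\tau\ell$. Now apply Lemma 6.1. □

(b) *Elasticity.* Divide $[0,N]^3$ into unit bricks with 8, 20 or 27 nodes, and clamp one face. Fix a Poisson ratio in $(-1,\frac12)$. Each brick is either *stiff*, with Young's modulus 1, or *soft*, with modulus $\tau$. Let $A$ be the exactly integrated stiffness matrix. It is a mesh matrix of density at most 24. The null space of each element matrix consists of the infinitesimal rigid motions.

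THEOREM 6.3. *For each $\varepsilon>0$ there is a $c>0$ with the following property. For every $N\ge1/c$ the bricks can be labeled stiff and soft so that, for all $0<\tau\le N^{-2}$,*

$$K(A,D)\le\frac1{c\tau},\qquad K_F(A)\ge\frac{c}{\tau F^{2+\varepsilon}}\quad(1\le F\le cN).\tag{6.3}$$

*Proof.* The stiff bricks will form a linkage that enforces the lattice system. The use of linkages to express equations is classical, and a version for trusses appears in [16].

*Step 1. The linkage.* When its bricks are unstrained, a face-connected set of stiff bricks moves rigidly. We call such a set a *part*. Two parts that share only an edge parallel to $e_3$ may differ by a rotation about that edge, which we call a *hinge*. A motion is *planar* if it has the form

$$(w_1-\omega x_2,\ w_2+\omega x_1,\ 0).$$

A part hinged to a part in planar motion is itself in planar motion. One part, the *frame*, extends through the whole cube. For the moment suppose it is at rest.

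A *bar in direction $e_i$*, for $i=1,2$, is a part with two hinges whose horizontal positions differ by a nonzero multiple of $e_i$. Whatever its shape, it forces the $i$th displacement components at its hinges to agree. It imposes nothing else on planar motions. Its own motion is determined by the displacements at its hinges.

For each variable introduce a part called a *slider*. Tie it to the frame by two bars in direction $e_2$, at different values of $x_1$. These force $\omega=w_2=0$, so the slider undergoes a translation $(y,0,0)$.

For each relation (6.1) introduce a part called a *lever*. Tie it to the frame by one bar in direction $e_2$. Tie it to the sliders of $y,y',y''$ by three bars in direction $e_1$, at equally spaced values of $x_2$, using the frame for the constant zero. Since $w_1-\omega x_2$ is affine in $x_2$, the lever can follow the sliders exactly when (6.1) holds, and its motion is then unique.

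Thus, with the frame at rest, the unstrained motions of the linkage correspond to the exact solutions of the lattice system. The motion of each part is a linear function of its own variable, or of the variables in its own relation.

*Step 2. The bricks.* Each site will be represented by a *cell* of $a\times a\times a$ bricks, where $a$ is a large constant. The hinges and bars belonging to a variable or relation are placed in the cell of its site. A slider needed in an adjacent cell passes through a *port*, one of a fixed list of rational points inside the common face. By (L4), only finitely many kinds of cell occur.

Draw each kind in a unit cube. Give the hinges rational interior positions that meet the requirements of Step 1, at distinct heights. Join the hinges and ports of each part by a polygonal tree, and attach the tree of the frame to the twelve edges of the cube. Finitely many segments do not separate a three-dimensional region. The trees can therefore be taken disjoint except at the hinges, where two of them arrive from the directions $\pm e_1$. Apart from the attachment of the frame, they meet the boundary only at their ports, and there perpendicularly.

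Scale by a large common denominator $a$, and make stiff every brick that meets the drawing. Of the eight bricks around a hinge point $h$, retain only

$$h+[0,1]^3\quad\text{and}\quad h+[-1,0]^2\times[0,1].$$

Each part is now face-connected within its cell, and distinct parts meet only in their hinges. The frames of face-adjacent cells are joined through faces of bricks, as are the two halves of a slider at a port.

Use the lattice system of side $N'=\lfloor N/a\rfloor-1$. The rest of the cube forms one more layer of cells in each direction, with sides between $a$ and $2a$. Make these cells entirely stiff and count them as frame. All remaining bricks are soft.

*Step 3. Local estimates.* For a cell $z$, let $\mathcal E_z(u)$ be the energy of the stiff bricks in $z$ and the cells touching it. Then $\sum_z\mathcal E_z(u)\le27\,u^TAu$. Up to translation there are finitely many such neighborhoods, and on each we use finitely many linear functionals. Consequently, any of these functionals that vanishes whenever $\mathcal E_z(u)=0$ has square at most $C\mathcal E_z(u)$.

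Let $g_z(u)$ be the rigid motion that best fits $u$, by least squares, at the nodes of the frame in $z$. For a variable in $z$, let $y(u)$ be the first component of $u-g_z(u)$ at a chosen node of its slider in $z$.

If $\mathcal E_z(u)=0$, the frame moves by $g_z(u)$ throughout the neighborhood, and Step 1 applies to $u-g_z(u)$. Hence each relation in $z$ satisfies

$$|y(u)-2y'(u)+y''(u)|^2\le C\mathcal E_z(u).\tag{6.4}$$

Likewise, each unknown $i$ of a stiff brick in $z$ satisfies

$$|u_i-g_z(u)_i-\psi_i(y(u))|^2\le C\mathcal E_z(u).\tag{6.5}$$

Here $\psi_i$ is the linear form from Step 1 for a part containing the node. It is taken to be zero on the frame, and it comes from a finite list.

*Step 4. The frame.* Let $\|g_z\|$ be the maximum of $|g_z(u)|$ on the cell $z$. We claim that

$$\|g_z\|^2\le C\,u^TAu,\qquad\sum_z\|g_z\|^2\le CN^2\,u^TAu.\tag{6.6}$$

Put $\tilde g_z=0$ for cells touching the clamped face and $\tilde g_z=g_z$ for the others. By Step 3, the squares of $g_z-\tilde g_z$ and of $\tilde g_{z'}-\tilde g_z$, for $z'$ touching $z$, are at most $C\mathcal E_z(u)$ on $z$.

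Take a uniformly Lipschitz partition of unity $\varphi_z$, equal to one on a central cube of $z$ and supported within $a/4$ of $z$. The field $v=\sum\varphi_z\tilde g_z$ vanishes on the clamped face. On the cell $z$, its strain $\mathbf e(v)$ equals that of $\sum_{z'}\varphi_{z'}(\tilde g_{z'}-\tilde g_z)$. Hence $\|\mathbf e(v)\|_{L^2}^2\le C\,u^TAu$.

For an $H^1$ field on a cube that vanishes on one face, Korn's inequality [4, §6.3] and Sobolev's inequality give

$$\|v\|_{L^6}\le C\|\mathbf e(v)\|_{L^2}.$$

Both sides scale alike, so $C$ is independent of $N$. Hölder's inequality gives $\|v\|_{L^2}\le N\|v\|_{L^6}$. Since $v=\tilde g_z$ on the central cube of $z$, (6.6) follows.

*Step 5. The two bounds.* Fix a block of side $\ell$, and let $\xi u$ be the value of $\xi$ at the variables $y(u)$. By (6.4), (L4) and the Cauchy–Schwarz inequality, the square of an error is at most $C\ell\,u^TAu$.

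Each part other than the frame belongs to a variable or relation, and so to a vertex. For an unknown $i$ on such a part, (L1) gives

$$\psi_i(y)=f_i^T\xi_{\mathrm{in}(v(i))}+\text{an error},$$

with $f_i$ in a fixed finite set. Let $\mathcal I$ consist of the unknowns of this block with $f_i\ne0$. Every vertex occurs, and different blocks give disjoint sets. Now (6.5), (6.6) and (L2) yield (5.1) with $\nu=C\ell$.

If $x\in\mathcal N$, then (L3) and Step 1 show that $Tx$ strains no stiff brick. Its energy is therefore at most $C\tau|Tx|^2$, which by (L4) is at most $C\tau\ell|x|^2$. This is (5.2). Lemma 6.1 now gives the second bound in (6.3).

Finally, $u-g_z(u)$ vanishes on $z$ when no brick of $z$ is strained. The sum of its squares over the nodes of $z$ is thus at most $C/\tau$ times the energy of that cell. With (6.6),

$$|u|^2\le C(\tau^{-1}+N^2)\,u^TAu\le C\tau^{-1}u^TAu.$$

Since $A\preceq CD$ and $D\preceq CI$, the first bound in (6.3) follows. □

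Theorem 6.3 proves (1.2). Taking $F=1$ shows that $K(A,D)$ is of exact order $1/\tau$. As $1/\tau\ge N^2$, the additive constant in Corollary 3.3 can be absorbed, and we obtain both sides together.

COROLLARY 6.4. *For the matrices of Theorem 6.3 and $1\le F\le cN$,*

$$\frac{c}{F^{2+\varepsilon}}\le\frac{K_F(A)}{K(A,D)}\le\frac{C\log^2(2F)}{F^2}.$$

The order of the shift in Theorem 3.2 is also nearly best possible. Suppose a factor with $Fn$ nonzeros, $F\le cN$, satisfies (3.1) for one of these matrices. Then $3(1+\alpha K(A,D))\ge K_F(A)$. For sufficiently small $\tau$ this forces $\alpha\ge cF^{-2-\varepsilon}$.

(c) *Anisotropic Diffusion.* One unknown per node is enough if the material has a preferred direction. Let $s=(1,1,0)^T$.

THEOREM 6.5. *The conclusion of Theorem 6.3 also holds for the trilinear finite element matrix of $-\nabla\cdot(\sigma\nabla u)$, with $u=0$ on one face, for a suitable assignment of the three tensors $\sigma=I$, $\tau I$ and $\tau I+ss^T$ to the bricks.*

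*Proof.* Replace the frame and the sliders by conductors made of bricks with $\sigma=I$. At zero energy each has a constant potential.

Replace each lever by a single brick with $\sigma=\tau I+ss^T$. Take it to be $[0,1]^3$. Let the conductors of $y,y',y''$ touch it only along the vertical edges over $(1,0)$, $(0,0)$ and $(0,1)$, respectively. This is done by rows of bricks that begin at the offsets $(1,-1,0)$, $(-1,-1,0)$ and $(-1,1,0)$, and run in the directions $e_1$, $-e_1$ and $e_2$. No bars are needed, and the rest of the drawing is as in Step 2.

A trilinear function with $s\cdot\nabla u=0$ has the form

$$c_0+c_1x_3+(c_2+c_3x_3)(x_1-x_2).$$

It can take constant values $y,y',y''$ on the three edges exactly when (6.1) holds, and it then equals $y'$ on the fourth vertical edge. This replaces Step 1.

Steps 3–5 now apply with constants in place of rigid motions and the gradient in place of the strain. The energy $\mathcal E_z$ collects the terms with tensors $I$ and $ss^T$, and Korn's inequality is not needed. □

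**7. Conclusion.** On quasi-uniform three-dimensional meshes, the improvement over the Jacobi splitting that can be guaranteed with $F$ entries per unknown has exponent 2 in $F$, as long as the Jacobi condition number is large and the factor is well short of complete. The shifted incomplete Cholesky factorization reaches that exponent using only the mesh to choose its ordering, nonzero set and shift. Pivoting, threshold dropping, diagonal modification and optimization of the entries cannot improve the exponent, even for isotropic elasticity with brick elements. For scalar isotropic diffusion through the same two materials, by contrast, bounded $F$ gives a bounded condition number [3], [13].

The results have definite limits. The constant in $\alpha_k$ is too large for practical use, and the nonzero set of Section 3 is not one of the level sets used in [18]. The lower bound applies to a single triangular factor in the nodal unknowns, so it says nothing about multigrid or changes of basis. It does not exclude fast convergence of conjugate gradients through clustering of eigenvalues. We have not determined whether $F^\varepsilon$ can be replaced by a power of $\log F$, or what the exponent is for bodies whose stiff parts never meet in a hinge.
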